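\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\newcommand{\limprob}{\xrightarrow{P}}
\newcommand{\limdist}{\xrightarrow{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gauss}[1]{\mathcal{N}\left(#1\right)}

\title{\textbf{An Elementary Proof of Asymptotic Normality for Respondent-Driven Sampling as a Counting Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Respondent-driven sampling (RDS) surveys a hidden population by having participants recruit one another.
Berchenko, Rosenblatt and Frost modeled the recruitment times as a counting process, and showed that the maximum likelihood estimator of the degree frequencies and recruitment rates is unique, consistent and asymptotically normal.
Their proof rests on Kurtz's limit theorem and on the martingale theory of counting-process likelihoods.
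We give a short, self-contained proof that uses neither.
After a change of parameters the log-likelihood is concave, and its Hessian is a Riemann sum that depends on the data only through the final count in each degree class.
These counts converge by the law of large numbers for binomial variables.
Normality then follows from the fact that a likelihood ratio has mean one, with no central limit theorem.
The same proof covers any positive number of seeds and any limiting sampling fraction strictly between zero and one.
\end{abstract}

\section{Introduction}

Many populations of interest in public health have no sampling frame.
Respondent-driven sampling (RDS) reaches them through referrals: a few seeds invite their acquaintances, who invite others in turn \citep{Heckathorn1997}.
People with many acquaintances, that is, of high degree, tend to be recruited sooner.
To correct for this, one needs the size of each degree class in the population.

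\citet{BRF}, henceforth BRF, estimate these sizes from the way recruitment slows as a class is depleted.
Their main result (Theorem~1 there) gives the large-sample behavior of the maximum likelihood estimator (MLE).
They prove it by approximating the recruitment path by a differential equation, using Kurtz's law of large numbers, and checking five regularity properties.
They then apply Theorems VI.1.1 and VI.1.2 of \citet{Andersen93}, which rest on Lenglart's inequality and the martingale central limit theorem.
Uniqueness is shown by a separate analysis of the score equation.
We know of no other proof of the multiclass theorem.

Here we show that the recruitment path need not be studied at all.
In coordinates that make the intensity linear, the recruitment times enter only the affine part of the log-likelihood, and so vanish from its Hessian.
One formula for this Hessian gives uniqueness, the limiting information and a quadratic expansion.
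That expansion gives both the law of the score and the position of the maximum.

The individual devices are known.
Linear intensities have concave log-likelihoods \citep[see][]{Ogata1978}.
Sampling with unequal weights can be represented by exponential order statistics \citep{Gordon1983}, and our Lemma~\ref{lem} is a classical fact about such sampling \citep[cf.][]{Rosen1972}.
That a nearly quadratic log-likelihood with constant curvature forces normality is an idea of Le Cam, explained by \citet{Geyer2013}; the general theorem of \citet{Sweeting1980} is closely related.
Locating a maximum by comparison with a quadratic is the method of \citet{HjortPollard}.
Our contribution is to observe that in the RDS model these ideas reduce the whole theorem to a binomial law of large numbers.
Each is proved below in the few lines needed.

Section~\ref{sec:results} states the model and proves the theorem.
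Section~\ref{sec:discussion} compares the two proofs.
The Appendix checks that our covariance matrix is that of BRF, and derives their result on prevalence.

\section{Results}
\label{sec:results}

We first recall the model, mostly in the notation of BRF, and then turn to its asymptotics.

\subsection{Problem Setup}

The models are indexed by a scale $v\to\infty$ and satisfy the following.
\begin{description}
\item[(M1)] The population has unknown size $N$.
\item[(M2)] Its nonempty degree classes, labeled $k=1,\dots,d$, have sizes $N_k=vf_k$.
\item[(M3)] Nobody is recruited twice. The number recruited from class $k$ during $(0,t]$ is $n_{k,t}$, and $n_t=(n_{1,t},\dots,n_{d,t})$.
\item[(M4)] With $I_t$ active recruiters and recruitment rates $\beta_k>0$, class $k$ has intensity
\begin{equation}\label{intensity}
\lambda_{k,t}=I_{t-}\,\beta_k\left(f_k-n_{k,t-}/v\right).
\end{equation}
\end{description}
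Eq.(\ref{intensity}) is the scaling in which BRF state their theorem (their Eqs.(9)--(12)).
For a survey ending at time $\tau$, the likelihood of $\phi=(f_k,\beta_k)_{k\le d}$ is $L_v=e^{C_v}$, where
\begin{equation}\label{loglik}
C_v(\phi)=\sum_k\left(\int_0^\tau\log\lambda_{k,t}\,dn_{k,t}-\int_0^\tau\lambda_{k,t}\,dt\right).
\end{equation}
Its domain consists of all positive real parameters for which the logarithms are defined, namely those with $f_k>(n_{k,\tau}-1)/v$ for every $k$.

\paragraph{Relation to other domains.}
With one class and constant $I_t$, Eq.(\ref{intensity}) is the Jelinski--Moranda model of software failures, or a life test on an unknown number of items \citep{BlumenthalMarcus}.
Its counting-process asymptotics, which BRF follow, were developed by \citet{VanPul}.
Recently \citet{Berchenko2026} studied this one-class model when the sampling fraction tends to zero, using Lindeberg's theorem and unimodality of the profile likelihood.
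In RDS the sampling fraction stays positive, and the classes interact through $I_t$ and $\tau$, as the types do in a multitype epidemic.

\paragraph{Short summary of the main results.}
We prove that:
\begin{enumerate}
\item The final counts, divided by $v$, converge to explicit constants (Lemma~\ref{lem}).
\item With probability tending to one, the score equations have exactly one solution, the global MLE. It is consistent and asymptotically normal (Theorem~\ref{main}).
\item The resulting prevalence estimator is consistent and asymptotically normal, under the additional assumption made by BRF (Theorem~\ref{prev}).
\end{enumerate}

\subsection{Asymptotic Analysis}

Besides Chebyshev's inequality, Slutsky's lemma and the delta method, we quote only the continuity theorem for moment generating functions \citep[with the Cram\'er--Wold device]{Curtiss}.
It says that if $\E e^{h^TZ_v}\to e^{h^TJh/2}$ for every vector $h$, then $Z_v\limdist\gauss{0,J}$.

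\subsubsection{Technical preliminaries}

The conditions of BRF are these.
\begin{description}
\item[(T1)] $I_t=I_0+v\,g(n_t/v,t)$ for a continuous function $g\ge0$.
\item[(T2)] $I_0/v\to\iota>0$.
\item[(T3)] The degrees are bounded, so that $d$ is fixed.
\item[(T4)] The survey ends at the time $\tau$ of recruitment number $m=\min_kN_k$.
\end{description}
Their statement presupposes $d\ge2$, and so do we.\footnote{For $d=1$, (T4) describes a census, and the integral defining the information matrix diverges.}
From now on $f_k$ and $\beta_k$ denote the true values, collected in $\phi_0$, and all probabilities refer to $\phi_0$.
Of (T2) and (T4) we use only the consequences
\begin{equation}\label{weak}
I_0>0,\qquad m/v\to\rho,\qquad 0<\rho<\textstyle\sum_kf_k .
\end{equation}

Suppose that the latest recruitment (or the start of the survey) occurred at time $s$ and left the counts at $n$, and put $r_k=\beta_k(f_k-n_k/v)$.
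Until the next recruitment, $I_t$ is a known continuous function of $t$, by (T1).
Thus (M4) says that the time $t>s$ and class $k$ of the next recruitment have conditional density
\begin{equation}\label{step}
r_k\,I_{t-}\exp\left(-(r_1+\dots+r_d)\int_s^tI_y\,dy\right).
\end{equation}
Since $I_y\ge I_0>0$, the integral of this over $t>s$ is $r_k/(r_1+\dots+r_d)$.
In particular, Eq.(\ref{step}) is a probability density for \emph{any} positive numbers $r_1,\dots,r_d$.
The product of these densities over the observed recruitments is $L_v$.

\subsubsection{Convergence of the final counts}

Let $F_k(u)=f_k(1-e^{-\beta_ku})$.
The sum of these functions increases strictly from $0$ to $\sum_kf_k$, so there is exactly one $u_*>0$ with $\sum_kF_k(u_*)=\rho$.
Put $\xi_k=F_k(u_*)$, so that $0<\xi_k<f_k$.

\begin{Lemma}\label{lem}
For every $k$, $n_{k,\tau}/v\limprob\xi_k$.
\end{Lemma}

\begin{proof}
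By Eq.(\ref{step}), given the past, the next recruit is from class $k$ with probability proportional to $\beta_k(N_k-n_k)$.
Give each member of class $k$ an independent exponential label of rate $\beta_k$.
By lack of memory, listing the population in increasing order of labels produces a sequence of classes with the same law.
We may therefore take the sample to be the $m$ people with the smallest labels.

The number $R_k(u)$ of labels in class $k$ not exceeding $u$ is binomial with mean $vF_k(u)$, so $R_k(u)/v\limprob F_k(u)$.
Let $0<u_-<u_*<u_+$.
With probability tending to one, $\sum_kR_k(u_-)<m<\sum_kR_k(u_+)$, and then $R_k(u_-)\le n_{k,\tau}\le R_k(u_+)$ for all $k$.
Now let $u_\pm\to u_*$.
\end{proof}

\subsubsection{Asymptotic consistency and normality}

Let $\Sigma$ be the block-diagonal matrix whose block for $(f_k,\beta_k)$ is
\begin{equation}\label{Sigma}
\Sigma_k=\int_0^{\xi_k}w_k(x)w_k(x)^T\,dx,\qquad w_k(x)=\left(\frac1{f_k-x},\ \frac1{\beta_k}\right)^T .
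\end{equation}
This is the matrix in (P5) of BRF, after a change of the integration variable (see the Appendix).

\begin{Theorem}[Consistency and Normality of the MLE]\label{main}
Assume (M1--4) and (T1--4).
With probability tending to one, the score equations $\nabla C_v(\phi)=0$ have exactly one solution $\hat\phi_v$, and it is the global maximizer of the likelihood.
The matrix $\Sigma$ is positive definite, and
\[
\hat\phi_v\limprob\phi_0,\qquad
\sqrt v\,(\hat\phi_v-\phi_0)\limdist\gauss{0,\Sigma^{-1}},\qquad
-v^{-1}\nabla^2C_v(\hat\phi_v)\limprob\Sigma .
\]
The same holds for any nonrandom $I_0$ and sample size $m$ satisfying Eq.(\ref{weak}).
\end{Theorem}

\begin{proof}
\emph{Step 1: concavity.}
In each class change coordinates by the diffeomorphism $(f,\beta)\mapsto(a,b)=(\beta f,\beta)$.
Write $\theta=(a_k,b_k)_{k\le d}$, with true value $\theta_0$, and $\ell_v(\theta)=C_v(\phi)$.
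The intensity $I_{t-}(a_k-b_kn_{k,t-}/v)$ is linear in $\theta$.
Hence $\ell_v$ has an open convex domain, and
\[
\ell_v(\theta)=\sum_k\sum_{j=0}^{n_{k,\tau}-1}\log(a_k-b_kj/v)+(\text{an affine function of }\theta).
\]
So $H_v=-v^{-1}\nabla^2\ell_v$ is block diagonal, with blocks
\begin{equation}\label{hess}
\frac1v\sum_{j=0}^{n_{k,\tau}-1}G_k(\theta,j/v),\qquad
G_k(\theta,x)=\frac{z(x)z(x)^T}{(a_k-b_kx)^2},\qquad z(x)=\binom{1}{-x}.
\end{equation}
Any two of the vectors $z(x)$ are linearly independent.
Thus $\ell_v$ is strictly concave once every $n_{k,\tau}\ge2$, which by Lemma~\ref{lem} has probability tending to one.
A stationary point is then unique and is the global maximizer.
The same linear independence shows that the block-diagonal matrix $J$ with blocks $\int_0^{\xi_k}G_k(\theta_0,x)\,dx$ is positive definite.

\medskip\noindent
\emph{Step 2: a quadratic expansion.}
Fix $c_k\in(\xi_k,f_k)$, and end the survey early as soon as $n_{k,t}\ge vc_k$ for some $k$.
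By Lemma~\ref{lem}, this changes the data with probability tending to zero.
It therefore affects neither the lemma nor the theorem, and we work with the modified survey from now on.
Choose a closed ball $B$ around $\theta_0$ on which $b_k>0$ and $a_k-b_kc_k>0$ for all $k$.

Every $j/v$ in Eq.(\ref{hess}) now lies in $[0,c_k]$, and $G_k$ is bounded and uniformly continuous on $B\times[0,c_k]$.
Hence $\|H_v\|\le K$ on $B$, for a nonrandom $K$ independent of $v$.
Moreover, Eq.(\ref{hess}) is a Riemann sum over $[0,n_{k,\tau}/v]$, so Lemma~\ref{lem} gives, for every $R$,
\begin{equation}\label{hessconv}
\sup_{|h|\le R}\left\|H_v(\theta_0+h/\sqrt v)-J\right\|\limprob0 .
\end{equation}
Put $Z_v=v^{-1/2}\nabla\ell_v(\theta_0)$ and $Q(h)=\frac12h^TJh$, and define $Q_v$ by
\[
\Lambda_v(h):=\ell_v(\theta_0+h/\sqrt v)-\ell_v(\theta_0)=h^TZ_v-Q_v(h),\qquad \theta_0+h/\sqrt v\in B .
\]
By Taylor's theorem, $Q_v(h)=\frac12h^TH_v(\theta_0+sh/\sqrt v)h$ for some $s\in(0,1)$.
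Therefore
\begin{equation}\label{quad}
0\le Q_v(h)\le K|h|^2,\qquad \sup_{|h|\le R}|Q_v(h)-Q(h)|\limprob0 .
\end{equation}

\medskip\noindent
\emph{Step 3: the score.}
For $\theta\in B$, the rates $r_k=a_k-b_kn_k/v$ are positive before every recruitment of the modified survey.
By Eq.(\ref{step}), the likelihoods $e^{\ell_v(\theta)}$, $\theta\in B$, are then positive probability densities on the same set of survey records, whether or not $va_k/b_k$ is an integer.
Their ratios have mean one: for fixed $h$ and all large $v$,
\[
\E\,e^{h^TZ_v-Q_v(h)}=1 .
\]
Applied to $2h$, this and Eq.(\ref{quad}) give $\E e^{2h^TZ_v}\le e^{4K|h|^2}$.
By the Cauchy--Schwarz inequality,
\[
\left|e^{-Q(h)}\,\E e^{h^TZ_v}-1\right|
=\left|\E\left[e^{h^TZ_v}\bigl(e^{-Q(h)}-e^{-Q_v(h)}\bigr)\right]\right|
\le e^{2K|h|^2}\bigl\|e^{-Q(h)}-e^{-Q_v(h)}\bigr\|_{L^2}.
\]
The last difference is bounded by $1$ and tends to zero in probability, so its norm tends to zero.
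Thus $\E e^{h^TZ_v}\to e^{Q(h)}$ for every $h$, and $Z_v\limdist\gauss{0,J}$.

\medskip\noindent
\emph{Step 4: the maximum.}
Let $h_v=J^{-1}Z_v$, which is bounded in probability, and fix $\varepsilon>0$.
By Eq.(\ref{quad}),
\[
\Lambda_v(h_v+y)-\Lambda_v(h_v)=-Q(y)+o_P(1),\qquad\text{uniformly in }|y|\le\varepsilon .
\]
With probability tending to one, this is negative on the whole sphere $|y|=\varepsilon$.
Then $\Lambda_v$ has a local maximum, and so a stationary point, within $\varepsilon$ of $h_v$.
By Step~1, this point is $\sqrt v(\hat\theta_v-\theta_0)$, where $\hat\theta_v$ is the only stationary point of $\ell_v$ and its global maximizer.
Since $\varepsilon$ was arbitrary,
\[
\sqrt v\,(\hat\theta_v-\theta_0)=J^{-1}Z_v+o_P(1)\limdist\gauss{0,J^{-1}} .
\]

Finally we return to $\phi$, which preserves stationary points and maximizers.
The Jacobian $D=\partial\theta/\partial\phi$ at $\phi_0$ has blocks $D_k=\bigl(\begin{smallmatrix}\beta_k&f_k\\0&1\end{smallmatrix}\bigr)$.
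Since $D_k^Tz(x)=\beta_k(f_k-x)\,w_k(x)$, we have $D^TJD=\Sigma$, which is therefore positive definite.
The delta method gives $\sqrt v(\hat\phi_v-\phi_0)\limdist\gauss{0,\Sigma^{-1}}$, and with it consistency.
Let $\hat D$ be the Jacobian at $\hat\phi_v$.
As $\nabla\ell_v(\hat\theta_v)=0$, the chain rule and Eq.(\ref{hessconv}) give
$-v^{-1}\nabla^2C_v(\hat\phi_v)=\hat D^TH_v(\hat\theta_v)\hat D\limprob\Sigma$.
\end{proof}

BRF apply this theorem to the prevalence $H_0=\sum_kf_kp_k$ of a trait, where $v=N$ and $p_k$ is the prevalence in class $k$.
They assume that the sample prevalences $\hat p_k$ are asymptotically normal and independent of the other estimates.
Precisely, the variables $\sqrt v(\hat p_k-p_k)$ are assumed to converge, jointly with $\sqrt v(\hat\phi_v-\phi_0)$, to $\mathcal N(0,\sigma^2_{\hat p_k})$ variables that are independent of each other and of the limit of the latter.
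Write $\sigma^2_{\hat f_k}=(\Sigma_k^{-1})_{11}$.

\begin{Theorem}[Consistency and Normality of the Prevalence Estimator]\label{prev}
Under this assumption and those of Theorem~\ref{main}, $\widehat H=\sum_k\hat f_k\hat p_k$ satisfies
\[
\sqrt v\,(\widehat H-H_0)\limdist\mathcal N\Bigl(0,\ \sum_kp_k^2\sigma^2_{\hat f_k}+\sum_kf_k^2\sigma^2_{\hat p_k}\Bigr).
\]
\end{Theorem}

\begin{proof}
This follows from Theorem~\ref{main} by linearization, as in BRF (see the Appendix).
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have proved the theorem of BRF from the density of a single recruitment, Eq.(\ref{step}).
Lemma~\ref{lem} takes the place of Kurtz's theorem.
The mean-one identity of Step~3 takes the place of the martingale limit theory.
Eq.(\ref{hess}) gives both uniqueness and positive definiteness, which previously needed separate calculations, and no third derivatives appear.

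The argument also shows which assumptions matter.
The route through Kurtz's theorem uses a Lipschitz property, (P2) of BRF, that continuity of $g$ alone does not supply.
Here (T1) suffices as stated.
The seeds need not be a positive fraction of the population, and the sample size need not be tied to the smallest class.
Finally, $\Sigma$ involves neither $g$ nor $I_0$.
At a given sample size, the number of active recruiters affects how long the survey takes, but not the asymptotic precision of the estimates.

\subsection{Future Research}

Our proof needs a fixed number of classes, each with $0<\xi_k<f_k$.
It does not cover heavy-tailed degree distributions, for which $d$ grows with $v$ and some classes contribute few recruits.
Concavity, and hence uniqueness, survives in every class with at least two recruits, but the limit theory would need estimates that are uniform over classes.
The one-class results of \citet{Berchenko2026} show that different limits can arise when the sampling fraction vanishes.

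\section{Appendix}

We first identify Eq.(\ref{Sigma}) with the matrix of BRF.
They define it through a solution $x(t)$ of
\[
x_k'(t)=X_k(t):=\beta_kI^\infty_t\,(f_k-x_k(t)),\qquad x(0)=0,\qquad I^\infty_t=\iota+g(x(t),t),
\]
followed until the time $\tau_\infty$ at which $\sum_kx_k=\rho$, the limiting form of (T4).
Their matrix is $\sum_k\int_0^{\tau_\infty}\nabla X_k\nabla X_k^T/X_k\,dt$, with gradients taken in $\phi$ and the path held fixed.

For any such solution put $u(t)=\int_0^tI_s^\infty ds\ge\iota t$.
Then $(f_k-x_k(t))e^{\beta_ku(t)}$ has derivative zero, so $x_k(t)=F_k(u(t))$.
Hence $\tau_\infty$ is finite, $u(\tau_\infty)=u_*$ and $x_k(\tau_\infty)=\xi_k$.
The gradient $\nabla X_k$ equals $X_kw_k(x_k(t))$ in the coordinates $(f_k,\beta_k)$, and vanishes in the others.
Their matrix is thus block diagonal, and substituting $dx=X_k\,dt$ in its $k$th block gives
\[
\int_0^{\tau_\infty}w_k(x_k(t))\,w_k(x_k(t))^TX_k(t)\,dt=\Sigma_k=
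\begin{pmatrix}(e^{\beta_ku_*}-1)/f_k&u_*\\ u_*&\xi_k/\beta_k^2\end{pmatrix}.
\]

For Theorem~\ref{prev}, write
\[
\sqrt v\,(\widehat H-H_0)=\sum_k\hat p_k\,\sqrt v\,(\hat f_k-f_k)+\sum_kf_k\,\sqrt v\,(\hat p_k-p_k).
\]
Since $\Sigma$ is block diagonal, the $2d$ normalized errors on the right converge jointly to independent centered normal variables.
As $\hat p_k\limprob p_k$, Slutsky's lemma gives the result. \hfill$\square$

\end{document}
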